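\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\artanh}{artanh}

\title{Local parameter noise makes belief propagation\\ exact on average at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation gives biased marginals on graphs with loops. Pitkow, Ahmadian and Miller suggested that a systematic map from the parameters of a model to an ensemble of perturbed parameters might remove this bias. We show that such maps exist, and that they can be local. For discrete models with bounded unary potentials and sufficiently small total interaction at each variable, each factor can be perturbed using only its own parameters and shared noise, so that the average beliefs are exactly the true marginals. The law of the noise depends on the graph and on the parameter bounds, but not on the parameters. For Ising models with bounded fields, degree at most $\Delta$ and couplings of magnitude at most $J_0$, exactness extends to the whole tree uniqueness region $(\Delta-1)\tanh J_0<1$, if each perturbation may read parameters within a fixed radius. No deterministic map of fixed radius is exact on all these graphs, however weak the couplings. Above the threshold, no ensemble of fixed radius, with polynomially bounded parameters and running time, is accurate even to a small constant, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
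\end{abstract}

\section{Introduction}

Marginal probabilities of graphical models are hard to compute, and belief propagation (BP) is one of the usual substitutes \cite{pearl}. On graphs with loops it generally gives wrong answers, even when it converges quickly.

Can the error be removed by giving BP different parameters? Pitkow, Ahmadian and Miller \cite{pam} showed that some marginals are `unbelievable': they are not a stable fixed point of BP for any parameters. Heinemann and Globerson \cite{hg} found the same obstruction. The remedy proposed in \cite{pam} is \emph{ensemble} BP, which averages beliefs over fluctuating parameters. The ensemble comes from a learning rule that is given the true marginals, and it reproduces them if the rule equilibrates. That paper leaves open the possibility of a systematic compensation, which would turn the parameters of a model into an ensemble and thereby \emph{compute} marginals that are not already known.

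The question needs a restriction, since an arbitrary map could do the inference itself. We ask that the map be local, as BP is. Each new parameter may depend on the old parameters within a fixed distance, and on shared noise drawn before any parameter is seen. All information about more distant parameters must then arrive through BP messages.

We consider $n$ variables $x_i\in\Z_q$, $i\in V$, with distribution
\begin{equation}\label{eq:model}
P_\theta(x)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_\alpha\theta_\alpha(x_\alpha)\Big).
\end{equation}
Each $\alpha\subseteq V$ has at least two elements, and the parameters are tables of finite real numbers. The index $a$ ranges over both kinds of factor, $i$ and $\alpha$, and $p_a$ is the marginal of $P_\theta$ on $a$.

Deterministic local compensation fails at every coupling strength (Proposition~\ref{prop:det}). With weak interactions and bounded unary tables, random compensation succeeds exactly, even if each factor sees only its own table (Theorem~\ref{thm:blind}). For Ising models with bounded fields, a fixed radius suffices everywhere below the tree uniqueness threshold (Theorem~\ref{thm:ising}). That region contains unbelievable marginals. Above the threshold, local compensation with polynomial resources would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:hard}).

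\section{Compensation in Belief Propagation}

\subsection{Belief propagation}

The sum-product updates are
\begin{equation}
m_{i\to a}(x_i)\propto\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}(x_i),\qquad
m_{a\to i}(x_i)\propto\sum_{x_{a\setminus i}}e^{\theta_a(x_a)}\prod_{j\in a\setminus i}m_{j\to a}(x_j),
\end{equation}
and the beliefs are the probability distributions
\begin{equation}\label{eq:belief}
b_a(x_a)\propto e^{\theta_a(x_a)}\prod_{i\in a}m_{i\to a}(x_i).
\end{equation}

Call a model \emph{acyclic} if each table is a sum of functions of disjoint blocks of its arguments, and replacing each factor by its blocks turns the factor graph into a forest. A pairwise model whose nonzero couplings form a forest is an example. The messages of an acyclic model are those of BP on the forest. They therefore converge from any positive initialization, in time bounded by the size of the tree concerned. The limit $b_a$ is the product of the exact marginals of the blocks of $a$.

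\subsection{Local ensembles}

\begin{definition}
Fix a factor graph and a set $\Theta$ of parameters. An \emph{ensemble of radius $R$} consists of a random variable $\omega$, whose law does not depend on $\theta\in\Theta$, and finite tables
\[
\tilde\theta_a=g_a(\theta,\omega)
\]
on the same graph, where $g_a$ reads only the tables within distance $R$ of $a$. It is \emph{blind} if $R=0$, so that $\tilde\theta_a=g_a(\theta_a,\omega)$. It is \emph{exact} on $\Theta$ if BP converges on $\tilde\theta$ and
\[
\E_\omega\, b_a(\tilde\theta)=p_a(\theta)\qquad\text{for all $a$ and all }\theta\in\Theta.
\]
\end{definition}

Randomness is needed even when BP is very accurate.

\begin{proposition}\label{prop:det}
Fix $R$ and $J>0$. On a sufficiently long cycle, no deterministic map of radius $R$ is exact for all zero-field Ising models with couplings in $\{0,J\}$.
\end{proposition}
\begin{proof}
By \eqref{eq:belief}, the odds ratio of $b_{ij}$ equals that of $e^{\tilde\theta_{ij}}$, so it does not depend on distant couplings. Let $t=\tanh J$. If all couplings equal $J$, the true correlation across an edge is $(t+t^{n-1})/(1+t^n)$. If one distant coupling is set to zero, it is $t$. These give different odds ratios.
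\end{proof}

Our two constructions share a plan. We write the desired answer as a local part plus a series of products of local functions. Each product is evaluated, with small probability, by BP on a few trees. The next two lemmas place these trees in the graph and remove their side effects.

\subsection{Placing corrections}

Consider a finite family of \emph{polymers} $A$, each with a nonempty support $V(A)\subseteq V$. A set $\Gamma$ of polymers is a \emph{packing} if their supports are disjoint. Put $\Xi(z)=\sum_\Gamma\prod_{A\in\Gamma}z_A$, summed over packings. Suppose that $u_A\ge0$ and $\eta>0$ satisfy
\begin{equation}\label{eq:kp}
\sum_{A:\,i\in V(A)}u_A\,e^{\eta|V(A)|}\le\eta\qquad\text{for every }i.
\end{equation}
We use the Koteck\'y--Preiss theorem \cite{kp}, in the form of \cite[Theorem 1]{ueltschi}. If $|z_A|\le u_A$, then
\begin{equation}\label{eq:mayer}
\Xi(z)=\exp\sum_{k\ge1}\sum_{A_1,\dots,A_k}\varphi(A_1,\dots,A_k)\,z_{A_1}\cdots z_{A_k}.
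\end{equation}
The real coefficient $\varphi$ depends only on the intersection graph of the supports, and vanishes if that graph is disconnected. At $z=u$, the terms in which some support contains $i$ have total absolute value at most the left side of \eqref{eq:kp}.

The following distribution is due to Shearer \cite{shearer,scottsokal}.

\begin{lemma}\label{lem:pack}
Under \eqref{eq:kp} there is a random packing $\Gamma$ with $\Pr(\Gamma\supseteq\Gamma_0)=\prod_{A\in\Gamma_0}u_A$ for every packing $\Gamma_0$.
\end{lemma}
\begin{proof}
Give $\Gamma$ the mass $\sum_{\Gamma'\supseteq\Gamma}(-1)^{|\Gamma'\setminus\Gamma|}\prod_{A\in\Gamma'}u_A$, summed over packings $\Gamma'$. This equals $\Xi(z)\prod_{A\in\Gamma}u_A$, where $z_A=-u_A$ if $V(A)$ avoids the supports in $\Gamma$ and $z_A=0$ otherwise. It is nonnegative by \eqref{eq:mayer}. M\"obius inversion gives the inclusion probabilities, and $\Gamma_0=\emptyset$ gives total mass one.
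\end{proof}

\subsection{Masking}

Fix a forest spanning a set $S$ of variables. A \emph{block product} of a distribution on $\Z_q^S$ is a product of its marginals on disjoint sets, each contained in one tree. The beliefs of an acyclic model are block products. So is the distribution itself, when different trees are independent.

Let $k\in\Z_q^S$ be nonzero, with at most one nonzero coordinate in each tree, and write $\chi_k(x)=e^{2\pi\mathrm{i}\,k\cdot x/q}$. Let $I$ be a finite set. For every $s\in\{\pm1\}^I$, let $Q_s$ be a distribution under which the trees are independent. Write $[s]=\prod_{a\in I}s_a$, and define the \emph{gain}
\begin{equation}
\Lambda=2^{-|I|}\sum_s[s]\,\widehat Q_s(k),\qquad \widehat Q(k)=\sum_xQ(x)\chi_k(x).
\end{equation}
Suppose that $\Lambda\ne0$. Given a complex number $\zeta$ with $|\zeta|\le|\Lambda|$, and inputs $f_a\in[-1,1]$, we form a random model as follows.
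\begin{enumerate}
\item Draw independent uniform $U_a\in[0,1]$. Set $s_a=1$ if $U_a\le(1+f_a)/2$, and $s_a=-1$ otherwise.
\item Independently draw uniform signs $\epsilon\in\{\pm1\}^I$. Then draw $\sigma\in\Z_q^S$ with probability $q^{-|S|}\big(1+[\epsilon]\Re(\zeta\chi_k(\sigma)/\bar\Lambda)\big)$.
\item Output the distribution $x\mapsto Q_{s\epsilon}(x-\sigma)$, where $s\epsilon$ is the coordinatewise product.
\end{enumerate}
The law of the noise $(U,\epsilon,\sigma)$ does not depend on the inputs. Masking inputs by shared random signs is a device from private simultaneous-message protocols \cite{fkn}.

\begin{lemma}\label{lem:mask}
The mean of every block product of the output is the corresponding marginal of
\begin{equation}\label{eq:target}
q^{-|S|}\Big(1+\Re\big(\zeta\chi_k(x)\big)\prod_{a\in I}f_a\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let the blocks have union $S'$. Let $D_s$ be the block product of $Q_s$, multiplied by the uniform distribution on $S\setminus S'$. Summing over $\sigma$ gives
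\[
\E\,D_{s\epsilon}(x-\sigma)=q^{-|S|}\Big(1+\Re\Big(\frac{\zeta\chi_k(x)}{\bar\Lambda}\;\E\big([\epsilon]\,\overline{\widehat D_{s\epsilon}(k)}\big)\Big)\Big).
\]
Suppose $S'$ contains the support of $k$. That support meets each tree at most once, so $\widehat D_s(k)$ and $\widehat Q_s(k)$ are the same product of single-variable expectations. Since $[\epsilon]=[s][s\epsilon]$, and $s\epsilon$ is uniform given $s$, the inner expectation is $\bar\Lambda\,\E[s]=\bar\Lambda\prod_af_a$. This gives \eqref{eq:target}.

If $S'$ does not contain the support of $k$, then $\widehat D_s(k)=0$. The mean is uniform, and so is the marginal of \eqref{eq:target} on $S'$.
\end{proof}

Thus the models $Q_s$ need not compute anything accurately. Any nonzero gain produces exactly the desired product, in exactly one Fourier mode and its conjugate.

\subsection{Blind ensembles}

Fix $q,r\ge2$ and $B\ge0$. Take a factor graph with $|\alpha|\le r$, and numbers $\lambda_\alpha\ge0$. Let $\Theta$ consist of all parameters satisfying, entrywise,
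\begin{equation}\label{eq:weak}
|\theta_i|\le B,\qquad|\theta_\alpha|\le\lambda_\alpha,\qquad\text{where}\quad\sum_{\alpha\ni i}\lambda_\alpha\le c\quad\text{for every }i.
\end{equation}
The degrees are unrestricted.

\begin{theorem}\label{thm:blind}
There is $c=c(q,r,B)>0$ such that every family \eqref{eq:weak} has an exact blind ensemble of acyclic models. The ensemble also reproduces the joint distribution: $\E_\omega P_{\tilde\theta}=P_\theta$ for all $\theta\in\Theta$. Its forest depends only on $\omega$, and the tree containing a given variable has at least $m$ variables with probability at most $e^{1-m}$.
\end{theorem}

In this subsection a polymer is a nonempty connected set $A$ of non-unary factors, and $V(A)$ is their union. Let $A^+$ consist of $A$ and the unary factors on $V(A)$, so $|A^+|\le(r+1)|A|$.

A \emph{monomial} is a product $\prod_af_a(\theta_a)$ of functions with values in $[-1,1]$. For a function $F$ on $\Theta$, let $\|F\|$ be the infimum of $\sum_\ell|w_\ell|$ over countable expansions of $F$ in monomials with constant coefficients $w_\ell$. This norm is submultiplicative and dominates $\sup|F|$. If $F$ depends only on the tables in $A^+$, we may assume the same of its monomials, by freezing all other tables.

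We call nonnegative weights $v_A$ \emph{negligible} if, for each fixed $M\ge1$,
\[
\max_i\sum_{A:\,i\in V(A)}M^{|A|}v_A\longrightarrow0\qquad\text{as }c\to0,
\]
uniformly over the graph and the $\lambda_\alpha$. Let $\pi_i\propto e^{\theta_i}$ be the normalized unary distributions. Write $\pi_S=\prod_{i\in S}\pi_i$ and $\pi=\pi_V$.

\begin{lemma}\label{lem:linked}
For small $c$ there are functions $K_A$, depending only on $x_{V(A)}$ and the tables in $A^+$, such that
\begin{equation}\label{eq:linked}
P_\theta(x)=\pi(x)\sum_{\text{packings }\Gamma}\ \prod_{A\in\Gamma}K_A(x),\qquad\sum_x\pi(x)K_A(x)=0.
\end{equation}
The weights $\max_x\|K_A(x)\|$ are negligible.
\end{lemma}
\begin{proof}
We first show that if $v$ is negligible, then so is $v^*_A=\sum_{\mathcal C}\prod_{C\in\mathcal C}v_C$, where $\mathcal C$ runs over sets of polymers with union $A$. Put $w_C=M^{|C|}v_C$ and $\varepsilon=\max_i\sum_{C:\,i\in V(C)}w_Ce^{|V(C)|}$. Then $\varepsilon\to0$, and we may assume $\varepsilon\le1$.

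Consider the sets of at most $d$ polymers whose union is connected and covers $i$, together with the empty set. Let $N_d$ be their total $w$-weight, maximized over $i$. Removing the members that cover $i$ leaves connected pieces with disjoint supports, each touching a removed member. Starting from $N_0=1$, induction gives
\[
N_{d+1}\le\max_i\prod_{C:\,i\in V(C)}\big(1+w_CN_d^{|V(C)|}\big)\le e^\varepsilon.
\]
Hence $\sum_{A:\,i\in V(A)}M^{|A|}v_A^*\le e^\varepsilon-1$, as claimed.

Now $P_\theta=\pi\prod_\alpha e^{\theta_\alpha}/\Xi(z)$, where
\[
z_A=\sum_{x_{V(A)}}\pi_{V(A)}(x)\prod_{\alpha\in A}\big(e^{\theta_\alpha(x_\alpha)}-1\big),\qquad\|z_A\|\le\prod_{\alpha\in A}2q^r\lambda_\alpha\quad\text{for }c\le1.
\]
These norms are negligible by the claim, applied to weights supported on single factors. Let $\Phi_A$ collect the terms of the series \eqref{eq:mayer} whose polymers have union $A$. The bound following \eqref{eq:mayer}, with $u_A=M^{|A|}\|z_A\|$ and $\eta=1$, shows that $\|\Phi_A\|$ is negligible.

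Thus $P_\theta=\pi\prod_Ae^{L_A}$, where $L_A=\theta_\alpha-\Phi_A$ if $A=\{\alpha\}$ and $L_A=-\Phi_A$ otherwise. Define
\[
K_A=\sum_{\mathcal C:\,\bigcup\mathcal C=A}\ \prod_{C\in\mathcal C}\big(e^{L_C}-1\big).
\]
Expanding the product gives the first identity, and the claim gives negligibility.

The function $K_A$ is unchanged if we delete the non-unary factors outside $A$. Sum the first identity over $x$ in that smaller model. By induction on $|A|$, only the packings $\emptyset$ and $\{A\}$ can contribute. This gives the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
\emph{One correction.} Fix a polymer $A$, its support $S$, and a nonzero $k\in\Z_q^S$. Join two variables if they share a factor of $A$. In this connected graph choose a spanning forest with exactly one vertex of the support of $k$ in each tree, and call that vertex the root. Assign each forest edge to a factor of $A$ containing it. For each $a\in A^+$ choose a variable $i(a)\in a$.

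For $s\in\{\pm1\}^{A^+}$, define $Q_s$ by adding the following terms to zero tables:
\begin{itemize}
\item $-L^2\,\one[x_i\ne x_j]$ for each forest edge $ij$, in the table of its assigned factor;
\item $L\,\one[x_i=1]$ in the unary table of each root $i$;
\item $-L^2\,\one[x_{i(a)}\ne0]$ in the table of $a$, whenever $s_a=-1$.
\end{itemize}
This model is acyclic, and only the table of $a$ depends on $s_a$. As $L\to\infty$, each tree takes a constant value. That value is $1$ if $s_a=1$ for every $a$ with $i(a)$ in the tree, and $0$ otherwise. Every tree carries at least one sign, so
\[
\Lambda\longrightarrow2^{-|A^+|}\prod_{\text{roots }i}\big(e^{2\pi\mathrm ik_i/q}-1\big).
\]
Each factor in the product has modulus at least $4/q$. For $L\ge2$ the distance from the limit is at most $2q^{|S|}e^{-L}$. Hence a finite $L=O(|A^+|)$ gives $|\Lambda|\ge\gamma_A:=(2q)^{-|A^+|}$. Lemma~\ref{lem:mask} now realizes \eqref{eq:target} by a blind ensemble, for any monomial on $A^+$ and any $|\zeta|=\gamma_A$.

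\emph{Weights.} The function $\pi_SK_A$ sums to zero, so Fourier inversion gives
\[
\pi_S(x)K_A(x)=q^{-|S|}\sum_{k\ne0}\sum_y\pi_S(y)K_A(y)\,\Re\chi_k(x-y).
\]
Expanding each $\pi_S(y)K_A(y)$ in monomials, we obtain
\begin{equation}\label{eq:fourier}
\pi_S(x)K_A(x)=q^{-|S|}\sum_\ell w_\ell\,F_\ell(\theta)\,\Re\big(\zeta_\ell\chi_{k_\ell}(x)\big).
\end{equation}
Here $F_\ell$ is a monomial on $A^+$, $k_\ell\ne0$, $|\zeta_\ell|=\gamma_A$ and $w_\ell\ge0$. The total weight satisfies
\[
w_A:=\sum_\ell w_\ell\le2q^{2|S|}\gamma_A^{-1}\max_y\|K_A(y)\|.
\]
Put $\kappa=e^{-2B}/2$. Then $\pi_i=\kappa/q+(1-\kappa)\pi_i'$ for a strictly positive distribution $\pi_i'$ that depends only on $\theta_i$. The weights $u_A=\kappa^{-|V(A)|}w_A$ are negligible. Choose $c$ so that they satisfy \eqref{eq:kp} with $\eta=1$, and discard polymers with $u_A=0$.

\emph{The ensemble.} Draw $\Gamma$ from Lemma~\ref{lem:pack}. Independently, toss a coin with probability $\kappa$ of heads at each variable. If $A\in\Gamma$ and all coins on $V(A)$ show heads, choose a term $\ell$ of \eqref{eq:fourier} with probability $w_\ell/w_A$, and install its correction on $A^+$ using fresh noise. Every other variable gets the unary table $0$ for heads and $\log\pi_i'$ for tails. All remaining tables are zero. The ensemble is blind, and its members are acyclic.

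Given $\Gamma$, the models on different supports and on the remaining variables are drawn independently. The mean distribution of a remaining variable is $\pi_i$. On the support $S$ of $A\in\Gamma$, it is
\[
\pi_S+\kappa^{|S|}w_A^{-1}\pi_SK_A=\pi_S\,(1+K_A/u_A).
\]
By Lemmas~\ref{lem:pack} and~\ref{lem:linked},
\[
\E\,P_{\tilde\theta}=\pi\;\E\prod_{A\in\Gamma}(1+K_A/u_A)=\pi\sum_{\Gamma_0}\prod_{A\in\Gamma_0}K_A=P_\theta.
\]
Each belief $b_a$ factors over the same independent pieces, and on each piece it is a block product. Its mean on a piece is the marginal of that piece's mean distribution. This follows from Lemma~\ref{lem:mask} when a correction is installed, and is immediate for a product distribution. Hence $\E\,b_a=p_a$. The bound on tree sizes follows from \eqref{eq:kp}.
\end{proof}

\section{The Ising Model}

We now take $x_i\in\{\pm1\}$ on a graph of maximum degree at most $\Delta\ge3$, with
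\[
P_\theta(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{ij}J_{ij}x_ix_j\Big),\qquad|h_i|\le B,\quad|J_{ij}|\le J_0.
\]
The couplings may have either sign. The marginals are determined by the moments $m_a=\E_{P_\theta}\prod_{i\in a}x_i$, where $a$ is a vertex or an edge.

\begin{theorem}\label{thm:ising}
If $(\Delta-1)\tanh J_0<1$, there is $R=R(\Delta,J_0,B)$ such that every graph of maximum degree at most $\Delta$ has an ensemble of radius $R$ that is exact for all these parameters. Its members are Ising models with parameters of magnitude $O(n^2)$, whose couplings are supported on a forest that depends only on $\omega$. The size of the tree containing a given vertex has an exponential tail, uniformly over graphs and vertices.
\end{theorem}

For example, the four-variable model of \cite{pam} has unbelievable marginals for $J>0.316$. The theorem covers it for all $J<\artanh\frac12\approx0.549$.

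Assume $J_0>0$ and put $t=\tanh J_0$. Fix $\tau$ and $\eta>0$ with $e^{2\eta}t<\tau<1/(\Delta-1)$. Let $W(i,j)$ be the sum of $\tau^{\text{length}}$ over the self-avoiding walks from $i$ to $j$, with $W(i,i)=1$. Then $W$ is symmetric, and
\begin{equation}\label{eq:W}
\sum_jW(i,j)\le W_0
\end{equation}
for a constant $W_0$. Below, $C$ denotes constants that depend only on $\Delta,J_0,B,\tau,\eta,W_0$. A function is \emph{local at $v$} if it reads parameters only within a bounded distance of $v$. That distance may depend on the accuracy parameters, but never on the graph.

\subsection{Self-avoiding walks}

We use Weitz's tree \cite{weitz}, which applies to all binary pairwise models \cite{jungshah}. Pin any set of spins, and let $i$ be unpinned. Form the tree of self-avoiding walks from $i$ through unpinned vertices, copying the fields and couplings from the graph. A step onto a pinned vertex gives a leaf pinned to the same value. A step that closes a cycle gives a pinned leaf whose value depends only on the walk and on fixed orderings of the edges. Then the conditional mean of $x_i$ equals the mean of the root spin.

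Absorb the pinned leaves into the fields $h'_u$ of their parents. The root mean is $\tanh y_{\rm root}$, where
\begin{equation}
y_u=h'_u+\sum_{c\text{ child of }u}F_c(y_c),\qquad F_c(y)=\artanh(\tanh J_{uc}\tanh y).
\end{equation}
Let $y_u^D$ be the value obtained by deleting all nodes more than $D$ levels below $u$. It is local at the endpoint of the walk $u$. Since $|F_c|\le J_0$ and $|F_c'|\le t$, equation \eqref{eq:W} gives
\begin{equation}\label{eq:trunc}
|y_u-y_u^D|\le C(t/\tau)^D,\qquad|y_u^{D+1}-y_u^D|\le C(t/\tau)^D.
\end{equation}
The same bounds show that reversing one pinned spin $j$ changes the conditional mean of $x_i$ by at most $CW(i,j)$.

\begin{lemma}\label{lem:expand}
For every sufficiently small $\delta>0$, each moment has a countable expansion
\begin{equation}\label{eq:expand}
m_a(\theta)=m_a^0(\theta)+\sum_{\ell\in\mathcal L_a}w_\ell\prod_{v\in S_\ell}f_{\ell,v}(\theta).
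\end{equation}
The function $m_a^0$ is local at $a$, and $f_{\ell,v}\in[-1,1]$ is local at $v$. The set $S_\ell$ is connected and contains the vertices of $a$ and all their neighbors. Neither $S_\ell$ nor $w_\ell\ge0$ depends on $\theta$, and for every vertex $v$,
\begin{equation}\label{eq:load}
\sum_a\ \sum_{\ell\in\mathcal L_a:\,v\in S_\ell}w_\ell\,e^{2\eta|S_\ell|}\le C\delta.
\end{equation}
\end{lemma}
\begin{proof}
We have $F_c'(y)=\frac12[\tanh(y+J_{uc})-\tanh(y-J_{uc})]$, and $|\tanh|\le1$ on the strip $|\operatorname{Im}y|\le\pi/4$. By Cauchy's estimate, the $k$th Taylor coefficients of $F_c$ and $\tanh$ at any real point have modulus at most $2^k$, for $k\ge1$. For large $D$, the errors $z_u=y_u-y_u^D$ have modulus below $\frac12$, and
\begin{equation}\label{eq:taylor}
z_u=(y_u^{D+1}-y_u^D)+\sum_c\sum_{k\ge1}\frac{F_c^{(k)}(y_c^D)}{k!}\,z_c^k.
\end{equation}
The first bracket and all the coefficients are local at the endpoint of $u$. Write each as its uniform bound times a function with values in $[-1,1]$, using the bound $t$ when $k=1$.

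Substitute \eqref{eq:taylor} into itself, from the leaves upward. This expresses $z_u$ as a sum of terms. Each is a constant weight times a product of such functions, one for each node of a subtree $T$ rooted at $u$. Define its \emph{cost} as the weight times $e^{2\eta|T|}$. A product of terms with a common root is a term on the union of their subtrees, and its cost is at most the product of their costs.

Let $N_u$ be the total cost, and let $N_u(u')$ be the cost of the terms whose subtree contains $u'$. Put $g(N)=tN+\sum_{k\ge2}(2N)^k$. By \eqref{eq:trunc} we can choose $D=D(\delta)$ so that
\[
N_u\le\delta+e^{2\eta}\sum_cg(N_c),\qquad N_u(u')\le e^{2\eta}g'(N_c)\,N_c(u').
\]
In the second inequality $u'\ne u$, and $c$ is the child of $u$ on the path to $u'$. It holds because at least one of the $k$ factors in a term of $z_c^k$ must contain $u'$.

For small $\delta$ we have $e^{2\eta}g'\le\tau$ on $[0,W_0\delta]$. Induction from the leaves, using \eqref{eq:W}, gives
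\[
N_u\le\delta\sum_{u'\text{ at or below }u}\tau^{\operatorname{dist}(u,u')}\le W_0\delta,\qquad N_u(u')\le W_0\delta\,\tau^{\operatorname{dist}(u,u')}.
\]
In particular, all these series converge absolutely.

Now expand $\tanh y_{\rm root}$ about $y^D_{\rm root}$. Map each subtree to its set of endpoints in the graph, and multiply together the functions that land on the same vertex. This set is connected, contains $i$, and is no larger than the subtree. We obtain an expansion of the mean of $x_i$, under any fixed pinning, in which the terms containing $v$ cost at most $C\delta\,W(i,v)$.

For an edge, multiply out the expansions in
\[
m_{ij}=\sum_{s=\pm1}s\,\frac{1+sm_i}{2}\;\E_{P_\theta}(x_j\mid x_i=s).
\]
Finally, add the vertices of $a$ and their neighbors to every support, with $f_{\ell,v}=1$ at the added vertices. This increases costs by a bounded factor. Since $W(i,v)\ge\tau$ when $v$ is $i$ or a neighbor of $i$, the terms of $\mathcal L_a$ containing $v$ cost at most $C\delta\sum_{i\in a}W(i,v)$. Summing over $a$ proves \eqref{eq:load}.
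\end{proof}

\subsection{Matching the local part}

A vertex that takes part in a correction cannot also report its own local approximation. To make up for this, we need freedom to adjust the local part slightly.

\begin{lemma}\label{lem:local}
There is a constant $\varepsilon_0>0$, depending only on $\Delta,J_0,B$, with the following property. Suppose that $\mu_a(\theta)$ is local at $a$ and $|\mu_a-m_a|\le\varepsilon_0$ for every $a$ and $\theta$. Then there are signs $X_i(\theta,\omega)$, local at $i$, with $\E_\omega\prod_{i\in a}X_i=\mu_a$ for every $a$. The law of $\omega$ does not depend on $\theta$.
\end{lemma}
\begin{proof}
The \emph{star} $N[i]$ consists of $i$ and its neighbors. Under $P_\theta$, each configuration of a star has probability at least $2\kappa:=(1+e^{2B+2\Delta J_0})^{-\Delta-1}$. Put $\varepsilon_0=\kappa/(2(\Delta+1)^2)$.

We start with a sequential local sampler, of a kind familiar in distributed sampling \cite{fengyin}. Choose a depth $D$. Color the graph with boundedly many colors so that vertices within distance $D+1$ differ, and visit the vertices in order of color. At vertex $j$, pin the earlier vertices and use a uniform random number to draw a sign $Y_j$ with mean $\tanh y^D_{\rm root}$. Each chain of dependence passes through decreasing colors, so $Y_j$ is local at $j$.

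Replace these steps by exact conditional sampling, one at a time, starting with the last. The replacement at $j$ alters one conditional probability by at most $C(t/\tau)^D$. Reversing the value pinned at $j$ alters the exact conditional law of $N[i]$ by at most $C\sum_{v\in N[i]}W(v,j)$ in total variation, as one sees by coupling its spins one at a time. Summing over $j$, the law $Q_i$ of $Y_{N[i]}$ is within $C(t/\tau)^D$ of the true marginal. Choose $D$ to make this at most $\varepsilon_0/2$. Then $Q_i\ge\kappa$, and the discrepancies $d_a=\mu_a-\E\prod_{i\in a}Y_i$ satisfy $|d_a|\le2\varepsilon_0$. Both $Q_i$ and $d_a$ are local.

To remove the discrepancies, put
\[
\psi_i(x)=d_ix_i+\tfrac12\sum_{j\sim i}d_{ij}x_ix_j.
\]
Take a proper coloring with $\Delta+1$ colors, and choose one color uniformly. At each vertex $i$ of that color, flip $Y_i$ with probability
\[
\frac{(\Delta+1)\,2^{-|N[i]|}\max(-\psi_i(Y),0)}{Q_i(Y_{N[i]})}\le\frac{2\varepsilon_0(\Delta+1)^2}{\kappa}=1.
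\]
Call the result $X$. Since $\psi_i$ is odd in $x_i$, the flips at $i$ add the signed measure $2^{-|N[i]|}\psi_i$ to the law of its star. They therefore add $d_i$ to the moment at $i$, and $d_{ij}/2$ to the moment of each incident edge. Adjacent vertices never flip together, so the contributions from the two ends of an edge add.
\end{proof}

\subsection{Products from majorities}

The gain in Theorem~\ref{thm:blind} is exponentially small in the size of the support. Near the threshold, $\eta$ is too small to pay for that loss. We use instead the fact that the majority of an odd number of signs has polynomially large correlation with their product.

\begin{lemma}\label{lem:majority}
Let $S$ be a connected set of vertices, and let $a$ be a vertex or an edge in $S$. For $v\in S$, let $f_v\in[-1,1]$ be local at $v$. There is a local ensemble of Ising models on a fixed forest spanning $S$, with parameters of magnitude at most $4|S|^2$, whose mean BP moment at $a$ is $(2|S|)^{-2}\prod_vf_v$. The mean BP moments at all other vertices and graph edges within $S$ are zero. The radius does not depend on $|S|$.
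\end{lemma}
\begin{proof}
First take a tree with $m$ vertices and root $i$. Let $\mathcal E$ be the set of vertices with an even number of children. In any rooted tree on $k$ vertices, the numbers $1+\#\text{children}$ sum to $2k-1$. Hence each vertex, taken together with its descendants, includes an odd number of members of $\mathcal E$. In particular, $N=|\mathcal E|$ is odd.

Given signs $s_v$, put the coupling $4m^2s_v$ on the edge from $v\ne i$ to its parent. Put the field $2m$ on $\mathcal E$ and zero field elsewhere. Then multiply the root's field and its couplings by $s_i$. Let $\xi_v$ be the product of the signs on the path from $v$ to $i$, including both ends. The map $s\mapsto\xi$ is a bijection, and the parity count above gives
\[
\prod_{v\in\mathcal E}\xi_v=[s].
\]
Conditional on every coupling being satisfied, the root has mean $\tanh(2m\sum_{v\in\mathcal E}\xi_v)$. Flipping the subtree below an edge shows that the edge is violated with probability at most $e^{-8m^2+4m^2}$. So the root mean differs from $\operatorname{sign}\sum_{v\in\mathcal E}\xi_v$ by at most
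\[
2e^{-4m}+2me^{-4m^2}\le\frac1{2m}.
\]
For uniform signs, averaging over one of them leaves only the configurations in which the other $N-1$ are tied. All these have the same product, so
\[
\Big|\E\Big(\prod_{v\in\mathcal E}\xi_v\cdot\operatorname{sign}\sum_{v\in\mathcal E}\xi_v\Big)\Big|=2^{1-N}\binom{N-1}{(N-1)/2}\ge\frac1N\ge\frac1m.
\]
The gain for the character $x_i$ therefore has modulus at least $1/(2m)$.

If $a$ is a vertex, use a spanning tree of $S$ rooted there. If $a=ij$, span $S$ by two disjoint trees rooted at $i$ and $j$. The gain for $x_ix_j$ is then the product of their gains. In either case $|\Lambda|\ge(2|S|)^{-2}$.

Apply Lemma~\ref{lem:mask} with $q=2$, the character $\prod_{i\in a}x_i$, and $\zeta=(2|S|)^{-2}$. The shifts are spin flips, so the output is still an Ising model. Each of its parameters uses only the inputs $f_v$ at its own vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
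Give each term $\ell$ of Lemma~\ref{lem:expand} the weight $u_\ell=(2|S_\ell|)^2w_\ell$. By \eqref{eq:load},
\begin{equation}\label{eq:sparse}
\sum_{\ell:\,v\in S_\ell}u_\ell\,e^{\eta|S_\ell|}\le C\delta,
\end{equation}
which is at most $\eta$ for small $\delta$. Merge the terms with the same support into one polymer, apply Lemma~\ref{lem:pack}, and then choose one term in each selected polymer in proportion to its weight. We obtain a random set $\Gamma$ of terms with disjoint supports, containing $\ell$ with probability $u_\ell$.

Let $\phi_a$ be the probability that no vertex of $a$ is covered. It does not depend on $\theta$, and $\phi_a\ge1-C\delta$. Define the local functions
\[
\mu_a=\frac{m_a^0}{\phi_a(1-\delta)^{|a|}}.
\]
By \eqref{eq:load}, $|m_a^0-m_a|\le C\delta$, and hence $|\mu_a-m_a|\le C\delta$. Fix $\delta$ so that this is at most $\varepsilon_0$. Take the signs $X_i$ from Lemma~\ref{lem:local}, independently of $\Gamma$.

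On each selected support, install the model of Lemma~\ref{lem:majority} for that term, using fresh noise. Give each uncovered vertex the field $X_i\artanh(1-\delta)$, and set all remaining couplings to zero. The radius is bounded independently of the graph. The couplings lie on a forest determined by $\Gamma$, and \eqref{eq:sparse} gives the exponential tail.

To compute the mean BP moment at $a$, condition on $\Gamma$. There are three cases.
\begin{enumerate}
\item No vertex of $a$ is covered. The mean is $(1-\delta)^{|a|}\mu_a$.
\item All of $a$ lies in one support $S_\ell$. The mean is $(2|S_\ell|)^{-2}\prod_vf_{\ell,v}$ if $\ell\in\mathcal L_a$, and zero otherwise.
\item The factor $a$ is an edge with exactly one end $v$ in some support $S_\ell$. Its moment is the product of two conditionally independent vertex moments. A neighbor of $v$ is missing from $S_\ell$, so $\ell\notin\mathcal L_v$. The moment at $v$ thus has mean zero, and so does the product.
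\end{enumerate}
Averaging over $\Gamma$ gives
\[
\phi_a(1-\delta)^{|a|}\mu_a+\sum_{\ell\in\mathcal L_a}\frac{u_\ell}{(2|S_\ell|)^2}\prod_{v\in S_\ell}f_{\ell,v},
\]
which is $m_a$ by \eqref{eq:expand}.
\end{proof}

The proof uses only the degree bound and \eqref{eq:W}. It therefore also applies to finite subgraphs of a lattice whenever $\tanh J_0$ is less than the reciprocal of the connective constant.

\subsection{Above the threshold}

For $(\Delta-1)\tanh J_0>1$ and $B>0$, the conclusion of Theorem~\ref{thm:ising} is false. On a deep ferromagnetic $\Delta$-regular tree with fields only at the leaves, changing those fields from $B$ to $-B$ moves the root marginal by an amount bounded away from zero. An ensemble with fixed radius and exponentially small trees notices the change with vanishing probability.

This leaves open whether ensembles of large, loopy models could do better. We rule that out under a standard complexity assumption, by the method of Sly and Sun \cite{sly,slysun}. The noise may be arbitrarily hard to generate.

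\begin{theorem}\label{thm:hard}
Let $(\Delta-1)\tanh J_0>1$. There is $\varepsilon>0$ such that the following statement implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.

There are $R$ and a polynomial $T$ such that every $n$-vertex graph of maximum degree at most $\Delta$ has an ensemble of radius $R$, with table entries of magnitude at most $T(n)$, for the zero-field Ising models with $|J_{ij}|\le J_0$. For all these models, its mean beliefs after $T(n)$ parallel iterations from uniform messages are within $\varepsilon$ of the true marginals in total variation.
\end{theorem}
\begin{proof}
Decrease $J_0$ slightly so that $e^{-2J_0}$ is rational. We use the following consequence of \cite[Definitions 6--7 and Lemma 9]{cai}. There is $\nu\in(0,1)$ such that, for all $N$ and $\varepsilon'>0$, there is a zero-field Ising \emph{gadget} with couplings $-J_0$, maximum degree at most $\Delta$, and size polynomial in $N$ and $1/\varepsilon'$. It has $N$ terminals of degree at most $\Delta-1$. Each configuration has a phase $y\in\{\pm1\}$, and both phases have probability at least $(1-\varepsilon')/2$. Given $y$, the law of the terminals is pointwise within a factor $1\pm\varepsilon'$ of that of independent spins with mean $\nu y$. (We use only the positive terminals of \cite{cai}. Their two conditional means are opposite, because the phases are balanced and every unconditional mean is zero.) Set $\varepsilon=\nu^2/8$.

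Take $m$ gadgets with $\varepsilon'=m^{-2}$. Join each pair by $2m^2+1$ edges, using each terminal at most once. This graph depends only on $m$. Given integers $w_{uv}\in[-2,2]$, give $m^2|w_{uv}|$ of the edges between gadgets $u$ and $v$ the coupling $J_0\operatorname{sign}w_{uv}$. Give the others coupling zero, and reserve one of these as a \emph{probe}.

Put $\beta=\artanh(\nu^2\tanh J_0)$. For independent terminals, each active edge contributes a factor proportional to $\exp(\beta\,y_uy_v\operatorname{sign}w_{uv})$ to the weight of the phases. The gadget errors amount to a factor $(1\pm\varepsilon')^{2m}$. So, uniformly in $w$, the phases have law
\[
\Pr(y)\propto(1+o(1))\exp\Big(\beta m^2\sum_{u<v}w_{uv}y_uy_v\Big),
\]
and the correlation across the probe is $\nu^2\,\E\,y_uy_v+o(1)$. With probability $1-o(1)$, the vector $y$ maximizes $\sum w_{uv}y_uy_v$. Consequently, for large $m$, the sign of any estimate of this correlation with error at most $\nu^2/2$ equals $y_uy_v$ for at least one maximizer. (Count zero as positive.)

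Such estimates solve \textsc{Max-Cut}. Start with $w_{uv}=-1$ on the edges of the input graph and $0$ elsewhere. For $v=2,\dots,m$, estimate the sign for the pair $1,v$ and add it to $w_{1v}$. The new maximizers are exactly the old ones having that sign. After $m-1$ steps we know a maximum cut.

It remains to compute the estimates by circuits of polynomial size. There are at most $5^{m^2}$ choices of $w$ and $m^2$ probes. By Hoeffding's inequality, there are $O(m^2)$ fixed values of $\omega$ whose average BP correlations are all within $\nu^2/8$ of the ensemble means. Those means are within $2\varepsilon=\nu^2/4$ of the truth.

For each fixed $\omega$, the map $g_a$ reads boundedly many couplings from $\{0,\pm J_0\}$, so it is a lookup table with boundedly many entries. In log-odds coordinates, a BP iteration is $O(\Delta)$-Lipschitz in the messages and tables, and all values are polynomially bounded. Polynomially many bits of precision therefore keep the simulation error below $\nu^2/8$. Hard-wiring the graph and the rounded lookup tables puts \textsc{Max-Cut} in $\mathrm{P/poly}$.
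\end{proof}

The ensembles of Theorems~\ref{thm:blind} and~\ref{thm:ising} obey these polynomial bounds. Since $\Delta\artanh\frac1{\Delta-1}\to1$, condition \eqref{eq:weak} is also optimal for binary pairwise models up to the value of $c$, under the same bounds and complexity assumption.

\section{Discussion}

Ensemble BP and the idea of a systematic compensation come from \cite{pam}, where an ensemble is trained for one known target. Here one ensemble is exact on a full-dimensional set of models, and no target is supplied. For any fixed model in that set, Hoeffding's inequality shows that $O(\varepsilon^{-2}\log n)$ independent runs give all node marginals to accuracy $\varepsilon$ with high probability. Each run converges in $O(\log n)$ iterations with high probability.

Other methods also perturb or combine tractable models. Gumbel perturbation gives exact samples when it uses one noise variable per joint configuration. Its low-order versions, including the one based on max-product BP, are approximate or need further correction steps \cite{py,hmj,lazaro}. Tree-reweighted methods average trees in parameter space and yield bounds \cite{wjw}. Mixtures of trees are fitted to a particular distribution \cite{meila}. The loop series \cite{cc} corrects BP exactly, but by a signed sum that must be evaluated separately. Theorem~\ref{thm:blind} gives a positive mixture of acyclic models, whose mixing weights do not depend on the parameters and whose tables are transformed one at a time.

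The closest techniques come from local perfect sampling \cite{aj,lwy,cclz}, which has recently reached the strict tree uniqueness region for antiferromagnetic two-spin systems \cite{perfect}. Lemma~\ref{lem:expand} is in the spirit of the recursive Bernoulli factories in that literature, and we claim no new sampling threshold. A local sampler may explore as far as a query requires and apply any computation to what it finds. An ensemble must fix a radius in advance, serve every vertex and edge at once, and leave all longer-range computation to the sum-product rule. The packing, masking and majority constructions meet these requirements.

For conditional random fields, an application proposed in \cite{pam}, the tables may be arbitrary functions of an input. The same noise gives exact mean beliefs for every input that keeps the tables within the stated bounds. Theorem~\ref{thm:blind} also shows that, in principle, fluctuating weights can remove the bias of message passing without knowledge of the answer or of one another's values.

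These are existence results. The perturbations are large and correlated, and we have not analyzed the cost of generating the noise. Both constructions require bounded unary potentials. In Theorem~\ref{thm:ising}, our radius grows as the threshold is approached, and the local maps do most of the numerical work, with BP supplying the long-range remainder. We do not know whether blind ensembles can reach the threshold, or what happens exactly at it.

\end{document}
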